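# A short proof of the power law for ensemble-based eigenvector error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvectors computed from a sample covariance matrix differ from the population eigenvectors by an amount that depends on nearby eigengaps. Taylor, Restrepo and Meyer estimated the expected square error $r$ for an ensemble of population covariance matrices whose eigengaps follow the generalized Wigner surmise. They found that its probability density scales as $1/(nr^2)$, where $n$ is the sample size. We give a short proof of this law and of the two results that lead to it. The main step is to use the symmetry between the left and right eigengaps and integrate only over the larger one. One application of dominated convergence then gives the power law, its exact constant, and an upper bound valid for every value of the error.

**Keywords:** covariance matrix, eigenvector error, Wigner surmise, level repulsion, heavy tail.

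## 1. Introduction

Much of multivariate statistics rests on the eigenvectors of covariance matrices, which usually have to be estimated from data (Anderson, 2003). Let $\mathbf C$ be a $p\times p$ population covariance matrix with eigenvalues $\lambda_1<\dots<\lambda_p$ and unit eigenvectors $\mathbf u_i$. Let $\tilde{\mathbf u}_i$ be the corresponding eigenvectors, with matching signs, obtained from $n$ Gaussian samples. Classical large-$n$ theory (Anderson, 2003, Theorem 13.5.1) estimates $\mathbb E\|\mathbf u_i-\tilde{\mathbf u}_i\|^2$ by $h_i/n$, where

$$h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{1.1}$$

Taylor, Restrepo & Meyer (2019), hereafter TRM, took (1.1) as their starting point and drew $\mathbf C$ from a matrix ensemble. They approximated $h_i$ by a function $\hat h$ of the two adjacent eigengaps and expressed the density $f_H$ of $\hat h$ as an integral. Their principal conclusion is that $f_H(h)$ has order $p^2/h^2$ for large $h$. To reach it, they discard two of the four terms of $\hat h$, transform the resulting integral, and cut it into three ranges using an auxiliary function. They then estimate each range separately, one of them by computer algebra. We know of no other derivation for this density.

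The exponent is familiar in quantum chaos, where heavy tails of perturbation sums are attributed to a single small gap (Gaspard et al., 1990). Monthus (2017) applied this reasoning to the fidelity susceptibility, a randomly weighted analogue of (1.1), by keeping only its largest term. Sierant et al. (2019) computed the exact distribution of that quantity for Gaussian ensembles. The largest-term argument predicts the decay of $f_H$, but it does not control the effect of the omitted terms on a density.

Our main contribution is a proof of the power law that keeps every term of $\hat h$ and needs a single estimate. We write $f_H$ as a symmetric convolution-type integral and fold it at its midpoint. After multiplication by $h^2$, the folded integrand has an integrable majorant independent of $h$. Folding is a standard device for heavy-tailed sums (Foss et al., 2013), and ordering two adjacent gaps by size appears in Herman et al. (2007) and Srivastava et al. (2018). We also give brief proofs of the first two results of TRM, so that nothing is imported from their derivations.

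Section 2 states the three results, numbered as in TRM. Section 3 tests them against explicit calculations, and section 4 discusses what they imply for the exact sum (1.1). The proofs are in the appendices.

## 2. Main results

We describe the model in section 2.1. Section 2.2 relates $h_i$ to $\hat h$. Sections 2.3 and 2.4 concern the distribution of $\hat h$ and are logically independent of section 2.2.

### 2.1 Model specification and assumptions

We use the two assumptions of TRM, except that $\rho$ need not be differentiable.

**Assumption 2.1.** The population eigenvalues are simple. As $p\to\infty$, their empirical distribution converges weakly, in probability, to a density $\rho$. This density has support $[\lambda_{\min},\lambda_{\max}]\subset[0,\infty)$ and is continuous in the interior of that interval.

Fix an interior point $\lambda$ with $\rho(\lambda)>0$, and consider matrices with $\lambda_i=\lambda$. Write

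$$s^\pm=|\lambda_{i\pm1}-\lambda_i|,\qquad a=p\rho(\lambda).$$

**Assumption 2.2.** The pair $(s^-,s^+)$ has density $J(s^-,s^+)=a^2J_1(as^-,as^+)$, where for $x,y>0$

$$J_1(x,y)=c\,xy(x+y)\,e^{-b(x^2+xy+y^2)},\qquad b=\frac{9}{4\pi},\quad c=\frac{3^7}{32\pi^3}.\tag{2.1}$$

This is the generalized Wigner surmise of Herman et al. (2007) for the Gaussian orthogonal ensemble.

### 2.2 Main result 1: Estimate of $h_i$ from two eigengaps

The estimate introduced by TRM is

$$\hat h=G(s^-)+G(s^+),\qquad G(s)=\lambda^2\left(\frac1{s^2}+\frac as\right).\tag{2.2}$$

It arises by keeping the two nearest terms of (1.1) and replacing the others by integrals against $\rho$. The errors of this replacement, divided by $p$, are

$$\Delta^\pm=\frac1p\sum_{j:\ \pm(j-i)\ge2}\frac{\lambda\lambda_j}{(\lambda-\lambda_j)^2}-\lambda\int_{s^\pm}^\infty\frac{(\lambda\pm z)\rho(\lambda\pm z)}{z^2}\,dz .$$

*Suppose that Assumption 2.1 holds and that*

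$$s^\pm=O(1/p),\qquad \Delta^\pm=o(p).\tag{2.3}$$

*Then $h_i/\hat h\to1$ as $p\to\infty$. If (2.3) holds in probability, so does the conclusion.*

The proof is in Appendix A. Both conditions in (2.3) are those of TRM. The first holds in probability under Assumption 2.2. The second is the sublinearity hypothesis imposed in their Appendix A, and section 3.1 shows that it cannot be dropped from this statement.

### 2.3 Main result 2: Probability density across the matrix ensemble

The function $G$ is a decreasing bijection of $(0,\infty)$. By the quadratic formula, its inverse is

$$s^0(h)=\frac{\lambda^2a}{2h}\left(1+\sqrt{1+\frac{4h}{(\lambda a)^2}}\right).$$

For $s^+>s^0(h)$, put $s^*(h,s^+)=s^0\big(h-G(s^+)\big)$.

*Under Assumption 2.2, $\hat h$ has the density*

$$f_H(h)=-\int_{s^0(h)}^\infty J\big(s^*(h,s^+),s^+\big)\,\frac{\partial s^*(h,s^+)}{\partial h}\,ds^+,\qquad h>0.\tag{2.4}$$

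The proof is in Appendix B. This is the formula of TRM with a misprint corrected: the term $\lambda p\rho(\lambda)/s^+$ in their expression for $s^*$ should read $\lambda^2p\rho(\lambda)/s^+$.

### 2.4 Main result 3: Power law for $f_H(h)$ at large $h$

*Let $\kappa=81/(16\pi)$. The density (2.4) satisfies*

$$f_H(h)\sim\kappa\,\frac{[\lambda p\rho(\lambda)]^2}{h^2}\qquad\text{as}\quad\frac{h}{[\lambda p\rho(\lambda)]^2}\to\infty,\tag{2.5}$$

*and*

$$f_H(h)\le\frac{189}{\pi}\,\frac{[\lambda p\rho(\lambda)]^2}{h^2}\qquad\text{for all }h>0\text{ and all }p.\tag{2.6}$$

The proof is in Appendix C. For fixed $\lambda$ and $\rho(\lambda)$, inequality (2.6) is the law $f_H(h)=O(p^2/h^2)$ of TRM, uniformly in $p$ and $h$. Relation (2.5) supplies the matching lower bound. The estimated error $r=\hat h/n$ therefore has density

$$nf_H(nr)\sim\kappa\,\frac{[\lambda p\rho(\lambda)]^2}{nr^2}\qquad\text{as } nr/p^2\to\infty .$$

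## 3. Analytical validation of main results

The following two checks are not used in the proofs.

### 3.1 The hypothesis of main result 1

Take $p$ even, $\lambda_j=1+j/p$ and $i=p/2$. Then $\rho=1$ on $[1,2]$, $\lambda=3/2$ and $s^\pm=1/p$, so $\hat h=4\lambda^2p^2$. On the other hand,

$$\frac{h_i}{p^2}=\sum_{\substack{-p/2<k\le p/2\\k\ne0}}\frac{\lambda(\lambda+k/p)}{k^2}\longrightarrow\frac{\pi^2\lambda^2}{3}.$$

Thus $h_i/\hat h\to\pi^2/12$. Assumption 2.1 and the first condition in (2.3) are therefore not enough to make the estimate asymptotically exact.

### 3.2 The constant in main result 3

Under the density $J_1$, the smaller of the two gaps has a density asymptotic to $81s/(8\pi)=2\kappa s$ as $s\to0$ (Srivastava et al., 2018, equation (13a)). Its inverse square thus exceeds a large $t$ with probability asymptotic to $\kappa/t$. Integrating (2.5) gives the same tail for $\hat h/(\lambda a)^2$, as the largest-term argument predicts.

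## 4. Discussion

As in TRM, main results 2 and 3 describe $\hat h$, and main result 1 connects $\hat h$ with $h_i$ only under (2.3). We do not claim that (2.3) holds for any particular random ensemble. For tail probabilities, however, this condition can be avoided by pooling eigenvalues over a window, as TRM do in their experiments.

Suppose that Assumption 2.1 holds. Let $I$ be a compact interval of positive length in the interior of the support, with $\rho>0$ on $I$. Given the spectrum, choose $i$ uniformly among the indices with $\lambda_i\in I$.

*If $p\rho(\lambda_i)(s^-,s^+)$ converges in distribution to the law with density $J_1$, then*

$$\lim_{t\to\infty}\ \limsup_{p\to\infty}\ \left|\,t\,\mathbb P\!\left(\frac{h_i}{[\lambda_ip\rho(\lambda_i)]^2}>t\right)-\kappa\right|=0.\tag{4.1}$$

This supplement is proved in Appendix D and plays no part in the three main results. It concerns tail probabilities, and we make no pointwise claim about a density of $h_i$.

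Finally, the square error of a unit eigenvector with matching sign is at most $2$. As TRM observe, $h_i/n$ can describe that error only if $n\ge h_i/2$. The power law should be read with the large-$n$ limit taken first.

## Appendices

### A. Derivation of main result 1

Put $m(\mu)=\mu\rho(\mu)$. This function is integrable, is continuous at $\lambda$, and is bounded on some interval $[\lambda-\delta,\lambda+\delta]$. For $0<s<\delta$, substitute $z=s/v$ on the range $s<z<\delta$ to obtain

$$s\int_s^\infty\frac{m(\lambda\pm z)}{z^2}\,dz=\int_{s/\delta}^1m(\lambda\pm s/v)\,dv+O(s).$$

By bounded convergence, the right-hand side tends to $m(\lambda)=\lambda\rho(\lambda)$ as $s\to0$. Since $s^\pm\to0$, the definition of $\Delta^\pm$ gives

$$
\begin{aligned}
h_i&=\sum_\pm\left[\frac{\lambda(\lambda\pm s^\pm)}{(s^\pm)^2}+p\lambda\int_{s^\pm}^\infty\frac{m(\lambda\pm z)}{z^2}\,dz+p\Delta^\pm\right]\\
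&=(1+o(1))\,\hat h+p(\Delta^-+\Delta^+).
\end{aligned}
$$

By (2.3), the last term is $o(p^2)$, while $1/\hat h\le(s^+/\lambda)^2=O(p^{-2})$. Hence $h_i/\hat h\to1$.

The $o(1)$ above is bounded by a deterministic function of $\max(s^-,s^+)$ that tends to zero with its argument. The same reasoning therefore applies in probability. ∎

### B. Derivation of main result 2

Changing variables in each coordinate, the pair $(G(s^-),G(s^+))$ has density

$$q(u,v)=\frac{J(s^0(u),s^0(v))}{|G'(s^0(u))|\,|G'(s^0(v))|}.$$

The sum $\hat h$ of its coordinates therefore has density

$$f_H(h)=\int_0^hq(h-v,v)\,dv=\int_{G(s^+)<h}\frac{J(s^*,s^+)}{|G'(s^*)|}\,ds^+,\tag{B.1}$$

where we substituted $v=G(s^+)$. This is (2.4), because $G(s^+)<h$ means $s^+>s^0(h)$, and $\partial s^*/\partial h=1/G'(s^*)<0$. ∎

### C. Derivation of main result 3

Since $q(u,v)=q(v,u)$, the range $v<h/2$ contributes exactly half of (B.1). Hence

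$$f_H(h)=2\int_{G(s^+)<h/2}\frac{J(s^*,s^+)}{|G'(s^*)|}\,ds^+ .$$

We remove the parameters by setting

$$x=as^*,\qquad y=as^+,\qquad t=\frac h{(\lambda a)^2},\qquad g(x)=\frac1{x^2}+\frac1x .$$

Then $x=x(t,y)$ is determined by $g(x)+g(y)=t$, and $|G'(s^*)|=\lambda^2a^3(2+x)/x^3$. Inserting (2.1) gives the exact identity

$$\frac{h^2f_H(h)}{(\lambda a)^2}=2c\int_{g(y)<t/2}\frac{(tx^2)^2}{2+x}\;y(x+y)\,e^{-b(x^2+xy+y^2)}\,dy.\tag{C.1}$$

On the domain of integration, $g(x)>t/2>g(y)$. Thus $x<y$ and $tx^2<2x^2g(x)=2(1+x)$. The fraction in (C.1) is at most $4(1+y)$, so for every $t$ the integrand is at most

$$8(1+y)\,y^2e^{-by^2}.\tag{C.2}$$

Now fix $y>0$ and let $t\to\infty$. Eventually $y$ lies in the domain. Moreover $g(x)=t-g(y)\to\infty$, so $x\to0$ and $tx^2=1+x+x^2g(y)\to1$. The integrand tends to $\tfrac12y^2e^{-by^2}$, and dominated convergence yields

$$\frac{h^2f_H(h)}{(\lambda a)^2}\longrightarrow c\int_0^\infty y^2e^{-by^2}\,dy=\frac{c\sqrt\pi}{4b^{3/2}}=\frac{81}{16\pi}.$$

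This proves (2.5). Integrating the majorant (C.2) instead bounds (C.1) by

$$16c\left(\frac{\sqrt\pi}{4b^{3/2}}+\frac1{2b^2}\right)=\frac{81}\pi+\frac{108}\pi=\frac{189}{\pi},$$

which proves (2.6). ∎

### D. Supplement: tail of the exact sum

We prove (4.1). Let $N=\{l:\lambda_l\in I\}$. With probability tending to one, $N$ is nonempty and contains neither $1$ nor $p$, and we work on that event. Let $(X,Y)$ have density $J_1$. The letter $K$ denotes constants depending only on $I$ and $\rho$.

Write $h_i/[\lambda_ip\rho(\lambda_i)]^2=S_p+R_p$, where $S_p$ comes from the terms $j=i\pm1$ of (1.1) and $R_p\ge0$ from the others. Since $\lambda_{i\pm1}/\lambda_i\to1$ in probability, $S_p$ converges in distribution to $S=X^{-2}+Y^{-2}$. Main result 3 gives $\mathbb P(g(X)+g(Y)>t)\sim\kappa/t$. Because $S\le g(X)+g(Y)\le S+\sqrt{2S}$, it follows that

$$\mathbb P(S>t)\sim\kappa/t.\tag{D.1}$$

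To bound $R_p$, we use the covering argument from the Hardy–Littlewood maximal inequality. Fix $0<\epsilon<1$. Call $l\in N$ *crowded* if $\lambda_{l+1}-\lambda_{l-1}<\epsilon/p$. By (2.1),

$$\limsup_{p\to\infty}\mathbb P(i\text{ is crowded})\le\mathbb P\big(X+Y\le\epsilon\max_I\rho\big)\le K\epsilon^5 .$$

Call an index *bad* if it lies in a block of consecutive indices of $N$ of which more than a quarter are crowded. A minimal cover of the bad indices by such blocks covers no index more than twice. There are thus at most eight times as many bad indices as crowded ones. Since $i$ is uniform in $N$, we obtain $\limsup_p\mathbb P(i\text{ is bad})\le K\epsilon^5$.

Suppose that $i$ is not bad, that $j\in N$, and that $k=|j-i|\ge2$. At least $k-1-(k+1)/4\ge k/8$ of the indices $l$ strictly between $i$ and $j$ are not crowded. Summing $\lambda_{l+1}-\lambda_{l-1}$ over them counts each gap at most twice, so $|\lambda_j-\lambda_i|\ge k\epsilon/(16p)$. All such $j$ together contribute at most $K\epsilon^{-2}$ to $R_p$.

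The indices $j\notin N$ contribute at most $K/(pd^2)$, where $d$ is the distance from $\lambda_i$ to the endpoints of $I$. This tends to zero in probability, because the limiting law of $\lambda_i$ has a density. Altogether,

$$\limsup_{p\to\infty}\mathbb P(R_p>K\epsilon^{-2})\le K\epsilon^5 .$$

Take $\epsilon=t^{-1/4}$ with $t>1$. As $p\to\infty$, every limit point of $\mathbb P(S_p+R_p>t)$ lies between

$$\mathbb P(S>t)\qquad\text{and}\qquad\mathbb P\big(S\ge t-K\sqrt t\,\big)+Kt^{-5/4}.$$

By (D.1), both are asymptotic to $\kappa/t$ as $t\to\infty$, which proves (4.1). ∎
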